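\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\NC}{\mathcal{N}}
\newcommand{\ol}{\overline}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gr}{Gr}
\DeclareMathOperator{\id}{Id}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}

\title{Accelerated ADMM when only the sum of the operators\\ is strongly monotone: sharp convergence rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} The ADMM scheme with dynamic step sizes of Bo\c t and Csetnek solves the inclusion $0\in Ax+L^*BLx+Cx$ with an error of order $\mathcal O(1/n)$, provided that $A+C$ is strongly monotone. We determine what the same scheme achieves when only the whole sum is strongly monotone, and only locally at the solution. Under a standard interiority condition, and for a suitable range of the acceleration parameter, the last iterate converges with order $\mathcal O(n^{-3/4})$. This order is attained on a fixed problem, on which no averaging of the iterates does better. If $A$ and $B$ are both subdifferentials, then the full order $\mathcal O(1/n)$ is retained. In particular, the accelerated Chambolle--Pock algorithm needs neither a strongly convex summand nor restarts: local quadratic growth of the objective at its minimizer is enough.

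\section{Introduction and preliminaries}\label{sec1}

We are concerned with the monotone inclusion
\begin{equation}\label{incl}
\mbox{find } x\in\HH \mbox{ such that } 0\in Sx, \qquad S:=A+L^*\circ B\circ L+C.
\end{equation}
Here $A$ and $B$ are maximally monotone operators on real Hilbert spaces $\HH$ and $\GG$, the operator $C$ is monotone and Lipschitz continuous, and $L:\HH\to\GG$ is linear and continuous. The model case $A=\partial f$, $B=\partial g$, $C=\nabla h$ comes from the convex optimization problem
\begin{equation}\label{opt}
\inf_{x\in\HH}\{f(x)+g(Lx)+h(x)\}.
\end{equation}

Splitting methods for these problems can be accelerated by letting the primal step size decrease like $1/(\gamma n)$ while the dual one grows like $n$. This strategy is due to Chambolle and Pock \cite{cp}, and was carried over to monotone inclusions in \cite{bchh,dy}. Bo\c t and Csetnek \cite{bc} built it into a variable metric ADMM scheme which contains the accelerated algorithms of \cite{cp,bchh}. They proved that the iterates approach the solution with order $\mathcal O(1/n)$ if $A+C$ is $\gamma$-strongly monotone \cite[Theorem 19]{bc}. Thus it does not matter how strong monotonicity is shared between $A$ and $C$. On the other hand, what makes the solution unique is the strong monotonicity of $S$ \cite[Remark 13]{bc}. This leads to the question of the present paper: \emph{does the scheme still accelerate if only $S$ is strongly monotone?}

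The difficulty is that the algorithm evaluates $A+C$ at a point $x^n$ and $B$ at a point $w^n\neq Lx^n$. In general it never produces an element of the graph of $S$ to which the hypothesis could be applied.

Subsequent accelerated methods, such as those in \cite{xu,tz,tt,sv}, continue to assume that a prescribed summand is strongly convex. The closest results we know without this assumption are of three kinds, and all concern convex optimization. Valkonen and Pock \cite{vp} treat functions $f$ which are strongly convex on a known subspace. They use operator-valued step sizes and obtain mixed bounds of type $\mathcal O(1/n^2)+\mathcal O(1/n)$ for the squared error on that subspace. Xu, Liu, Lin and Yang \cite{xlly} exploit a growth condition on the whole objective by running ADMM in stages, restarted with increasing penalties. Finally, linear convergence is known under error bounds that involve the dual variable as well, see \cite{fercoq} and the references there. We assume no such dual error bound.

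We answer the question for the unmodified algorithm and its last iterate. Suppose that $S$ is strongly monotone with modulus $\kappa$, if only locally at the solution $x^*$, and that the usual interiority condition for the maximality of $S$ holds. We show that
\[
\|x^n-x^*\|=
\begin{cases}
\mathcal O(n^{-3/4}) & \mbox{for arbitrary $A$ and $B$, if } \gamma<\frac43\kappa \quad\mbox{(Theorem \ref{th-mon})},\\[2pt]
\mathcal O(n^{-1}) & \mbox{for $A=\partial f$ and $B=\partial g$, if } \gamma<\kappa \quad\mbox{(Theorem \ref{th-var})}.
\end{cases}
\]
Neither exponent can be increased, and the first one is attained even when one of $A$ and $B$ is the normal cone of a subspace (Theorem \ref{th-low}, Remarks \ref{rem-swap} and \ref{rem-sharp}). Without the interiority condition there is no rate at all.

The main tool is a form of strong monotonicity which holds for averages of infeasible points (Lemma \ref{lem-key}). It is close in spirit to the transportation formula for enlargements of monotone operators \cite{bss}. In the variational case we also test the subgradient inequality at a moving average of the past iterates. This device comes from the last-iterate analysis of subgradient methods \cite{sz,zg}. The counterexample prescribes a trajectory and interpolates it by monotone operators, as is customary in performance estimation \cite{rtbg}.

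We close this section with notation and some classical facts, for which our general reference is \cite{book}. We write $\gr A$ and $\dom A$ for the graph and the domain of an operator $A$, and $\NC_X$ for the normal cone operator of a closed convex set $X$. For linear, continuous and self-adjoint operators, $U_1\succcurlyeq U_2$ means that $U_1-U_2$ is positive semidefinite. For $U\succcurlyeq0$ we set $\|y\|_U^2=\la y,Uy\ra$.

Every monotone subset of $\HH\times\HH$ is contained in the graph of a maximally monotone operator. If $A$ is maximally monotone, then $A+\nu\id$ is surjective for all $\nu>0$ (Minty's Theorem), and the interior of $\conv(\dom A)$ is contained in $\dom A$ \cite{rock}. If $A$ and $B$ are maximally monotone and
\begin{equation}\label{cq}
\bigcup_{\nu>0}\nu\big(\dom B-L(\dom A)\big)=\GG,
\end{equation}
then $A+L^*\circ B\circ L$ is maximally monotone, see \cite{pen} and \cite[Section 25.1]{book}. In particular, $A+C$ is maximally monotone, and under \eqref{cq} so is $S$.

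\section{Dynamic step sizes applied to strongly monotone sums}\label{sec2}

This section contains the algorithm and the two upper bounds.

\subsection{Problem, algorithm and particular instances}

\begin{problem}\label{pb}
Let $A:\HH\rightrightarrows\HH$ and $B:\GG\rightrightarrows\GG$ be maximally monotone, $C:\HH\to\HH$ monotone and $\mu$-Lipschitz continuous with $\mu\ge0$, and $L:\HH\to\GG$ linear and continuous. Let $x^*$ be a solution of \eqref{incl}. We assume that:
\begin{itemize}
\item[(I)] the interiority condition \eqref{cq} holds;
\item[(II)] there are $\kappa,R>0$ such that $\la q,p-x^*\ra\ge\kappa\|p-x^*\|^2$ for all $(p,q)\in\gr S$ with $\|p-x^*\|\le R$.
\end{itemize}
The task is to approximate $x^*$.
\end{problem}

\begin{remark}\label{rem-hyp}
Assumption (I) is automatic if $\dom B=\GG$, and (II) holds if $S$ is $\kappa$-strongly monotone. In the model case, let $F$ be the objective of \eqref{opt}. Then $\la q,p-x^*\ra\ge F(p)-F(x^*)$ for $q\in Sp$. Hence (II) also follows from the growth condition $F(p)\ge F(x^*)+\kappa\|p-x^*\|^2$ for $p$ near $x^*$. At a sharp minimizer, (II) holds for every $\kappa$, with $R$ depending on $\kappa$.
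\end{remark}

The following is \cite[Algorithm 14]{bc}, with $\gamma$ regarded as a free parameter.

\begin{algorithm}\label{alg}
Let $\gamma,\lambda,\tau_0,\tau_1>0$ satisfy $\mu\tau_1<2\gamma$, and put for $k\ge0$
\[
\theta_k=\big(1+\tau_{k+1}\lambda^{-1}(2\gamma-\mu\tau_{k+1})\big)^{-1/2},\qquad \tau_{k+2}=\theta_k\tau_{k+1}.
\]
Let $M_2^k$ be linear, continuous and self-adjoint operators on $\GG$ with $\tau_kLL^*+M_2^k\succcurlyeq\alpha_k\id$ for some $\alpha_k>0$. Starting from $(x^0,z^0,y^0)\in\HH\times\HH\times\GG$, compute for $k\geq 0$
\begin{align*}
y^{k+1}&=\big(\tau_kLL^*+M_2^k+B^{-1}\big)^{-1}\big[Lx^k-\tau_kLz^k+M_2^ky^k\big],\\
z^{k+1}&=\Big(\frac{\theta_k}{\lambda}-1\Big)L^*y^{k+1}+\frac{\theta_k}{\lambda}Cx^k
+\frac{\theta_k}{\lambda}\Big(\id+\frac{\lambda}{\tau_{k+1}}A^{-1}\Big)^{-1}\Big[\frac{\lambda}{\tau_{k+1}}x^k-L^*y^{k+1}-Cx^k\Big],\\
x^{k+1}&=x^k-\frac{\tau_{k+1}}{\theta_k}\big(L^*y^{k+1}+z^{k+1}\big).
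\end{align*}
\end{algorithm}

For $k\ge1$ we set
\[
t_k:=\tau_k/\lambda,\qquad W^k:=t_k^{-1}\big(\tau_{k-1}LL^*+M_2^{k-1}\big).
\]
Our only assumption on the metrics, in force from now on, is
\begin{equation}\label{metric}
W^k\succcurlyeq W^{k+1}\succcurlyeq LL^*\qquad\forall k\ge1.
\end{equation}
The step sizes satisfy $t_k^2/t_{k+1}^2=1+t_k(2\gamma-\mu\tau_k)$. Therefore $t_k$ decreases to $0$, and
\begin{equation}\label{steps}
t_{k-1}/t_k=1+\gamma t_k+\mathcal O(t_k^2),\qquad kt_k\to1/\gamma .
\end{equation}

Define $u^k:=-\tau_k(z^k+L^*y^k)/t_{k+1}$ for $k\ge0$. By the identity relating the resolvents of $A$ and $A^{-1}$ (see also \cite[Remark 16]{bc}), Algorithm \ref{alg} is equivalent to the following relations for $k\ge1$:
\begin{align}
x^k&=x^{k-1}+t_ku^k, & -u^k-L^*y^k-Cx^{k-1}&\in Ax^k,\label{itA}\\
w^k&:=Lx^{k-1}+t_kLu^{k-1}-t_kW^k(y^k-y^{k-1}), & y^k&\in Bw^k.\label{itB}
\end{align}
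They determine the iterates uniquely from $(x^0,u^0,y^0)$, and this triple can be prescribed arbitrarily.

\begin{remark}\label{rem-cases}
(i) The assumptions of \cite[Theorem 19]{bc} give $W^k\succcurlyeq W^{k+1}\succcurlyeq\lambda\|L\|^2\id$ with $\lambda\ge\mu+1$. Hence they imply \eqref{metric}.

(ii) The choice $W^k=\varpi\id$, with $\varpi>0$ and $\varpi\ge\|L\|^2$, yields the accelerated primal-dual algorithm of \cite{bchh}. For $\mu=0$, $C=0$, $\lambda=1$ it is the accelerated Chambolle--Pock algorithm \cite[Algorithm 2]{cp}.

(iii) Let $\mu=0$, $C=0$, $\lambda=1$, $\tau_1=\tau_0/\sqrt{1+2\gamma\tau_0}$, and let $L$ be surjective. The choice $M_2^k=0$ is the accelerated classical ADMM of \cite[Remark 20]{bc}. Here $W^k=\sqrt{1+2\gamma\tau_{k-1}}\,LL^*$, so \eqref{metric} holds.
\end{remark}

Choose $v\in B(Lx^*)$ with $-L^*v\in Ax^*+Cx^*$. Replace $A$, $B$, $C$ by
\[
A(\cdot+x^*)+Cx^*+L^*v,\qquad B(\cdot+Lx^*)-v,\qquad C(\cdot+x^*)-Cx^*,
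\]
and $(x^k,w^k,y^k)$ by $(x^k-x^*,w^k-Lx^*,y^k-v)$. This preserves (I), (II), \eqref{itA} and \eqref{itB}. In all lemmas and proofs of this section we therefore assume that
\[
x^*=0,\qquad 0\in A0,\qquad 0\in B0,\qquad C0=0.
\]
The letter $K$ denotes positive constants which may change from line to line.

\subsection{Energy estimates and moving averages}

The first two lemmas do not involve the algorithm. We begin with a standard consequence of the interiority condition.

\begin{lemma}\label{lem-mult}
There exists $K_0>0$ such that, for all $(p,a)\in\gr(A+C)$ and $(w,b)\in\gr B$,
\[
\|b\|\le K_0\big(1+\|p\|+\|w\|+\|a+L^*b\|+\la a,p\ra+\la b,w\ra\big).
\]
\end{lemma}

\begin{proof}
Denote the bracket by $\Omega$. All its summands are nonnegative. By (I), every $e\in\GG$ can be written as $e=\nu(w'-Lp')$ with $\nu>0$, $(p',a')\in\gr(A+C)$ and $(w',b')\in\gr B$. Adding the two monotonicity inequalities gives
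\[
\la b,w'-Lp'\ra\le\la a,p\ra+\la b,w\ra-\la a+L^*b,p'\ra+\la a',p'-p\ra+\la b',w'-w\ra .
\]
Thus $\la b/\Omega,e\ra$ has an upper bound depending only on $e$. The Uniform Boundedness Principle yields the claim.
\end{proof}

The next lemma is the only place where (II) is used. Its point is that the error term contains the norm of the averaged infeasibility, which can be much smaller than the average of the norms.

\begin{lemma}\label{lem-key}
Let $\beta\in(0,1)$ and $0<\kappa'<\beta\kappa$. There exist $K,\delta>0$ with the following property. Take finitely many points $(x_i,a_i)\in\gr(A+C)$ and $(w_i,y_i)\in\gr B$. Let $\bar x,\bar s,\bar r,\bar D$ be convex combinations, with common weights, of
\[
x_i,\qquad a_i+L^*y_i,\qquad Lx_i-w_i,\qquad \la a_i,x_i\ra+\la y_i,w_i\ra,
\]
respectively. If $\beta\|\bar x\|\le R/2$ and $\|\bar r\|\le\delta$, then
\[
\bar D\ge\beta\la\bar s,\bar x\ra+(1-\beta)\kappa'\|\bar x\|^2-K(1+\|\bar s\|)\|\bar r\|.
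\]
\end{lemma}

\begin{proof}
Choose $\eps\in(0,1)$ with $(1-\eps)^3\beta\kappa\ge\kappa'$ and put $\nu=2\kappa/\eps^2$. Since $S$ is maximally monotone, there is $(p,q)\in\gr S$ with $q+\nu p=\beta(\bar s+\nu\bar x)$. Setting $e:=p-\beta\bar x$, we have $q-\beta\bar s=-\nu e$. Write $q=a+L^*b$ with $a\in(A+C)p$ and $b\in B(Lp)$. Averaging the inequalities $\la a_i-a,x_i-p\ra+\la y_i-b,w_i-Lp\ra\ge0$, we get
\[
\bar D-\la\bar s,p\ra-\la q,\bar x\ra+\la q,p\ra+\la b,\bar r\ra\ge0.
\]
We multiply by $\beta$ and use $\la q-\beta\bar s,p-\beta\bar x\ra=-\nu\|e\|^2$ to obtain
\[
\beta\big(\bar D-\beta\la\bar s,\bar x\ra\big)\ge\nu\|e\|^2+(1-\beta)\la q,p\ra-\|b\|\|\bar r\|.
\]
Here $\la q,p\ra\ge0$, $\|p\|\le R/2+\|e\|$ and $\|q\|\le\|\bar s\|+\nu\|e\|$. By Lemma \ref{lem-mult},
\[
\|b\|\le K_0\la q,p\ra+K_1(1+\|\bar s\|+\|e\|^2),
\]
where $K_1$ depends only on $K_0$, $\nu$, $R$ and $\|L\|$. Take $\delta$ such that $K_0\delta\le\eps(1-\beta)$ and $K_1\delta\le\nu/2$. Then
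\[
\beta\big(\bar D-\beta\la\bar s,\bar x\ra\big)+K_1(1+\|\bar s\|)\|\bar r\|\ge\frac\nu2\|e\|^2+(1-\eps)(1-\beta)\la q,p\ra .
\]
If $\|e\|\le\eps\beta\|\bar x\|$, then $\|p\|\le R$, and (II) gives $\la q,p\ra\ge\kappa(1-\eps)^2\beta^2\|\bar x\|^2$. Otherwise $\frac\nu2\|e\|^2\ge\kappa\beta^2\|\bar x\|^2$. In both cases the right-hand side is at least $\beta(1-\beta)\kappa'\|\bar x\|^2$.
\end{proof}

We turn to the iterates. For a scalar or vector sequence $(\phi_k)$ we write
\[
\Delta\phi_k:=(\phi_k-\phi_{k-1})/t_k .
\]
For vector sequences we will often use the identity
\begin{equation}\label{chain}
2\la\Delta\phi_k,\phi_k\ra=\Delta\|\phi_k\|^2+t_k\|\Delta\phi_k\|^2 .
\end{equation}
Put
\[
s^k:=-u^k+Cx^k-Cx^{k-1},\qquad r^k:=Lx^k-w^k,\qquad D_k:=\la s^k,x^k\ra-\la y^k,r^k\ra .
\]
Then $a^k:=s^k-L^*y^k\in(A+C)x^k$ and $D_k=\la a^k,x^k\ra+\la y^k,w^k\ra\ge0$. With $\xi^k:=u^k+L^*y^k$ and $N^k:=W^k-LL^*\succcurlyeq0$, we define for $k\ge2$
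\begin{align*}
d_k&:=\|u^k-\xi^k+\xi^{k-1}\|^2+\|y^k-y^{k-1}\|_{N^k}^2+\|y^{k-1}\|^2_{N^{k-1}-N^k},\\
G_k&:=t_k\big(d_k+\mu t_{k-1}\|u^{k-1}\|^2-\mu t_k\|u^k\|^2\big),
\end{align*}
and for $k\ge1$
\[
Z_k:=t_k^2\big(\|\xi^k\|^2+\|y^k\|_{N^k}^2+\mu t_k\|u^k\|^2\big),\qquad E_k:=\|x^k\|^2+Z_k .
\]
The quantity $E_k$ is the energy, and $G_k$ is the dissipation caused by the discretization.

\begin{lemma}\label{lem-en}
The sequence $(x^k)$ is bounded and $r^k\to0$. Moreover, there is $K>0$ such that, for every $\eps\in(0,1)$ and all sufficiently large $k$,
\begin{gather}
t_k\|u^k\|^2\le(1+\eps)G_k,\qquad t_kd_k\le2G_k,\qquad\|s^k\|\le2\|u^k\|,\label{e1}\\
\Delta Z_k+G_k\le2\la y^k,r^k\ra+t_k\|u^k\|^2,\label{e2}\\
\Delta E_k+2D_k+(1-\eps)G_k\le\eps E_k,\label{e3}\\
E_n\le2E_k\quad\forall n\ge k,\label{e4}\\
\|y^k\|+\|\xi^k\|\le K\big(1+\sqrt{G_k/t_k}\big),\qquad Z_k\le K(t_k^2+t_kG_k).\label{e5}
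\end{gather}
\end{lemma}

\begin{proof}
The monotonicity of $A$ at two consecutive iterates gives
\[
\la\xi^{k-1}-\xi^k+Cx^{k-2}-Cx^{k-1},u^k\ra\ge0 .
\]
Hence $\|u^k\|^2\le\|u^k\|(\sqrt{d_k}+\mu t_{k-1}\|u^{k-1}\|)$, and Young's inequality leads to
\[
(1-\mu t_{k-1}-\mu t_k)\,t_k\|u^k\|^2\le G_k .
\]
Together with $t_kd_k\le G_k+\mu t_k^2\|u^k\|^2$ and $\|s^k\|\le(1+\mu t_k)\|u^k\|$, this proves \eqref{e1}.

From \eqref{itA} and \eqref{itB} we have
\begin{equation}\label{rk}
r^k=t_k\big[L(\xi^k-\xi^{k-1})+N^k(y^k-y^{k-1})\big].
\end{equation}
Taking the inner product with $y^k$, using $L^*y^k=\xi^k-u^k$ and expanding the squares, we find
\[
\frac{2}{t_k}\la y^k,r^k\ra+\|u^k\|^2=\frac{Z_k}{t_k^2}-\frac{Z_{k-1}}{t_{k-1}^2}+\frac{G_k}{t_k}.
\]
As $t_k\le t_{k-1}$, this implies \eqref{e2}. By \eqref{e2}, by \eqref{chain} for $(x^k)$ and by \eqref{e1},
\[
\Delta E_k+2D_k+G_k\le2\mu t_k\|u^k\|\|x^k\|\le\eps G_k+\frac{2\mu^2}{\eps}t_kE_k ,
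\]
which gives \eqref{e3}. For $\eps=1/2$ it also gives $(1-4\mu^2t_k^2)E_k+\frac12t_kG_k\le E_{k-1}$. Since $\sum t_k^2<+\infty$, we obtain \eqref{e4}, the boundedness of $(x^k)$, and $\sum t_kG_k<+\infty$. By \eqref{rk} and \eqref{e1}, $\|r^k\|\le K\sqrt{t_kG_k}\to0$.

In particular, $(w^k)$ is bounded, and $D_k\le K\|u^k\|+\|y^k\|\|r^k\|$. Lemma \ref{lem-mult} now yields
\[
\|y^k\|\le K(1+\|u^k\|)+K_0\|r^k\|\|y^k\| .
\]
For large $k$ the last term can be absorbed on the left, and \eqref{e5} follows from \eqref{e1}.
\end{proof}

We will apply Lemma \ref{lem-key} to exponential moving averages of the iterates. Let $m$ be so large that, for $k\ge m$, the relations \eqref{e1}--\eqref{e5} hold with $\eps=1/2$, and $(t_{k-1}/t_k)^3\le1+4\gamma t_k$. For a parameter
\[
\rho\ge\rho_0:=\max\{8\gamma,10\kappa\}
\]
and a sequence $(\phi_k)$, define
\[
\bar\phi_m:=0,\qquad\bar\phi_n:=\frac{\bar\phi_{n-1}+\rho t_n\phi_n}{1+\rho t_n}\quad(n>m),\qquad P_n:=\prod_{j=m+1}^n(1+\rho t_j)^{-1}.
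\]
Then $\bar\phi_n=\sum_{k=m+1}^n\pi_{nk}\phi_k$, where the weights $\pi_{nk}:=\rho t_kP_n/P_{k-1}$ sum to $1-P_n$. We regard $\bar\phi_n$ as a convex combination in which the remaining weight $P_n$ is placed at the origin. Since the origin belongs to the graphs of $A+C$ and $B$, the averages $\bar x^n,\bar s^n,\bar r^n,\bar D_n$ have the form required in Lemma \ref{lem-key}.

The recursion gives, for $n>m$,
\begin{equation}\label{comm}
\Delta\bar\phi_n=\rho(\phi_n-\bar\phi_n)=(\ol{\Delta\phi})_n+\rho P_n\phi_m,
\end{equation}
where the second equality follows by induction. From $(t_{k-1}/t_k)^3\le1+\rho t_k/2$ we get, again by induction,
\begin{equation}\label{weights}
P_n\le(t_n/t_m)^2,\qquad\pi_{nk}t_k\le\rho t_n^2,\qquad\sum_{k=m+1}^n\pi_{nk}t_k^{\,c}\le2t_n^{\,c}\quad(0\le c\le3).
\end{equation}
Finally, \eqref{e4} and \eqref{weights} imply
\begin{equation}\label{last}
E_n\le4\bar E_n\qquad\mbox{whenever } t_n\le t_m/2 .
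\end{equation}
Unless stated otherwise, the constants below may depend on $m$, but \emph{not on $\rho$ or $n$}.

\begin{lemma}\label{lem-r}
If $n>m$ and $\rho t_n\le1$, then
\begin{equation}\label{r1}
\|\bar r^n\|\le K\Big(\rho t_n^2+t_n\sqrt{\rho\bar G_n}\Big).
\end{equation}
Consequently, for every $\eps>0$ there are $K,\eta>0$ such that, if $n>m$ and $\rho t_n\le\eta$, then
\begin{equation}\label{r2}
\big(1+\sqrt{\Theta/t_n}\big)\|\bar r^n\|\le\eps(\Theta+\bar G_n)+K\rho t_n^2\qquad\forall\,\Theta\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\chi^k:=t_{k+1}^2(L\xi^k+N^ky^k)$. By \eqref{rk} and the step size rule,
\[
r^k=\Delta\chi^k+(2\gamma-\mu\tau_k)\chi^k+t_k(N^{k-1}-N^k)y^{k-1}.
\]
By \eqref{comm}, the average of the first two terms has norm at most
\[
\rho\|\chi^n\|+(\rho+2\gamma)\sum_k\pi_{nk}\|\chi^k\|+\rho P_n\|\chi^m\| .
\]
According to \eqref{e5}, $\|\chi^k\|\le K(t_k^2+t_k^{3/2}\sqrt{G_k})$. Since $\pi_{nn}\ge\rho t_n/2$, we have $G_n\le2\bar G_n/(\rho t_n)$. So $\rho\|\chi^n\|$ is bounded by the right-hand side of \eqref{r1}. The same is true of the other two summands, because \eqref{weights} and the Cauchy--Schwarz inequality give
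\[
\sum_k\pi_{nk}\|\chi^k\|\le K\Big(t_n^2+t_n^{3/2}\sqrt{\bar G_n}\Big),\qquad P_n\le Kt_n^2 .
\]
For the remaining term of $r^k$, let $e\in\GG$ be a unit vector. By \eqref{e1}, \eqref{weights} and telescoping,
\begin{align*}
\sum_k\pi_{nk}t_k\la(N^{k-1}-N^k)y^{k-1},e\ra
&\le\Big(\sum_k\pi_{nk}t_kd_k\Big)^{1/2}\Big(\sum_k\pi_{nk}t_k\|e\|^2_{N^{k-1}-N^k}\Big)^{1/2}\\
&\le\big(2\bar G_n\big)^{1/2}\big(\rho t_n^2\|N^1\|\big)^{1/2}.
\end{align*}
This proves \eqref{r1}. The left-hand side of \eqref{r2} is therefore at most
\[
K\Big(\rho t_n^2+\sqrt{\rho t_n^2\bar G_n}+\sqrt{\rho t_n}\sqrt{\rho t_n^2\Theta}+\sqrt{\rho t_n}\sqrt{\Theta\bar G_n}\Big),
\]
and Young's inequality completes the proof.
\end{proof}

We can now introduce the Lyapunov function. For $\beta\in(0,1)$ let
\[
\tilde x^n:=x^n-\bar x^n,\qquad U_n:=\sum_k\pi_{nk}\|x^k\|^2-\|\bar x^n\|^2\ge0,\qquad
V_n:=\bar E_n-\beta\|\bar x^n\|^2+\frac{4\kappa}{\rho}U_n .
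\]
Since $\bar E_n=\|\bar x^n\|^2+U_n+\bar Z_n$, we have
\begin{equation}\label{equiv}
(1-\beta)\bar E_n\le V_n\le2\bar E_n .
\end{equation}

\begin{lemma}\label{lem-lyap}
Let $\beta\in(0,1)$ satisfy $\beta\limsup_k\|x^k\|<R/2$, and let $0<\omega<\beta\kappa$. If $m$ is sufficiently large, then there are $K,\eta>0$ such that
\begin{equation}\label{lyap}
\Delta V_n+2\omega V_n+\frac{1-\beta}{2}\bar G_n\le8\kappa\|\tilde x^n\|^2+K\rho t_n^2
\end{equation}
for all $\rho\ge\rho_0$ and $n>m$ with $\rho t_n\le\eta$.
\end{lemma}

\begin{proof}
We write $X\lessapprox Y$ if, for each $\eps>0$ and each sufficiently large $m$, there are $K>0$ and $\eta\in(0,1]$ such that
\[
X\le Y+\eps(\bar E_n+\bar G_n)+K\rho t_n^2\qquad\mbox{whenever }\rho\ge\rho_0,\ n>m,\ \rho t_n\le\eta .
\]
Note that in this range $t_n\le\eta/\rho_0$. Averaging \eqref{e3} and \eqref{e5}, and using \eqref{comm} and \eqref{weights}, we get
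\begin{equation}\label{av1}
\Delta\bar E_n+2\bar D_n+\bar G_n\lessapprox0,\qquad\bar Z_n\lessapprox0 .
\end{equation}
Since $\Delta x^k=u^k$ and $t_k\ge t_n$ for $k\le n$, the relations \eqref{comm}, \eqref{weights} and \eqref{e1} give, for $m$ large,
\begin{equation}\label{av2}
\|\Delta\bar x^n-\bar u^n\|\le K\rho t_n^2,\qquad t_n\|\bar u^n\|^2\le(1+\eps)\bar G_n .
\end{equation}
Hence $t_n\|\Delta\bar x^n\|^2\lessapprox\bar G_n$. Moreover,
\[
\|\bar s^n+\bar u^n\|\le\mu\sum_k\pi_{nk}t_k\|u^k\|\le2\mu\sqrt{t_n\bar G_n}.
\]
As $\|\bar x^n\|$ is bounded uniformly in $\rho$ and $n$, and $\|\bar x^n\|^2\le\bar E_n$, it follows that $|\la\bar s^n+\Delta\bar x^n,\bar x^n\ra|\lessapprox0$. By \eqref{chain},
\[
-2\la\bar s^n,\bar x^n\ra\lessapprox\Delta\|\bar x^n\|^2+\bar G_n .
\]
Furthermore, $\|\bar s^n\|\le3\sqrt{\bar G_n/t_n}$ by \eqref{e1}. Thus \eqref{r2} with $\Theta=\bar G_n$ gives $(1+\|\bar s^n\|)\|\bar r^n\|\lessapprox0$.

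Fix $\kappa'\in(\omega,\beta\kappa)$, and let $\delta$ be given by Lemma \ref{lem-key}. For $m$ large we have $\beta\|x^k\|\le R/2$ and $\|r^k\|\le\delta$ for all $k>m$. The same bounds hold for the averages, so that lemma yields
\[
2(1-\beta)\kappa'\|\bar x^n\|^2\lessapprox2\bar D_n+\beta\Delta\|\bar x^n\|^2+\beta\bar G_n .
\]
Let $V_n^0:=\bar E_n-\beta\|\bar x^n\|^2=(1-\beta)\|\bar x^n\|^2+U_n+\bar Z_n$. Combining the last relation with \eqref{av1}, we obtain
\begin{equation}\label{av3}
\Delta V_n^0+2\kappa'V_n^0+(1-\beta)\bar G_n\lessapprox2\kappa U_n .
\end{equation}
On the other hand, \eqref{comm} and \eqref{chain} give the identity $\Delta U_n=\rho\big((1+\rho t_n)\|\tilde x^n\|^2-U_n\big)$. Since $\rho t_n\le1$ and $\rho\ge4\kappa$,
\[
\frac{4\kappa}{\rho}\big(\Delta U_n+2\kappa'U_n\big)\le8\kappa\|\tilde x^n\|^2-2\kappa U_n .
\]
Adding this to \eqref{av3}, we arrive at
\[
\Delta V_n+2\kappa'V_n+(1-\beta)\bar G_n\lessapprox8\kappa\|\tilde x^n\|^2 .
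\]
In view of \eqref{equiv}, it remains to take $\eps=(1-\beta)\min\{1/2,\,2(\kappa'-\omega)\}$.
\end{proof}

\subsection{Convergence rates}

We will use the following discrete Gronwall inequality. Let $0<\alpha'<\omega/\gamma$. By \eqref{steps}, $(t_{k-1}/t_k)^{2\alpha'}\le1+2\omega t_k$ for all $k$ beyond some threshold. Suppose that $\ell$ exceeds this threshold, that $F_k\ge0$, $b\geq0$, and that $\Delta F_k+2\omega F_k\le bt_k^2$ for $\ell<k\le n$. Then $F_k\le(t_k/t_{k-1})^{2\alpha'}F_{k-1}+bt_k^3$, and so
\begin{equation}\label{gron}
F_n\le(t_n/t_\ell)^{2\alpha'}F_\ell+b\sum_{k=\ell+1}^n(t_n/t_k)^{2\alpha'}t_k^3 .
\end{equation}

What remains is to control the fluctuation $\tilde x^n$ in \eqref{lyap}. For general monotone operators we absorb it into $\bar G_n$. This requires $\rho$ of order $t_n^{-1/2}$, so the error term $\rho t_n^2$ has order $t_n^{3/2}$.

\begin{theorem}\label{th-mon}
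In the setting of Problem \ref{pb}, let $(x^n)_{n\ge0}$ be generated by Algorithm \ref{alg}, with metrics satisfying \eqref{metric}. Then
\[
\|x^n-x^*\|=\mathcal O(n^{-\alpha})\qquad\mbox{for every }\alpha\in(0,3/4]\mbox{ with }\alpha<\kappa/\gamma .
\]
In particular, $x^n\to x^*$ for every $\gamma>0$, and the order is $\mathcal O(n^{-3/4})$ if $\gamma<\frac43\kappa$.
\end{theorem}

\begin{proof}
It suffices to prove the estimate under the additional assumption that $\alpha<\beta\kappa/\gamma$ for some $\beta\in(0,1)$ with $\beta\limsup_k\|x^k\|<R/2$. Indeed, $(x^k)$ is bounded, so this assumption holds for small $\beta$ and $\alpha$. This gives $x^k\to0$, after which every $\beta\in(0,1)$ is admissible.

Choose $\alpha'$ and $\omega$ with $\alpha<\alpha'<\omega/\gamma<\beta\kappa/\gamma$, and fix $m$ and $\eta$ as in Lemma \ref{lem-lyap}. Let $Q\ge2$ be an integer, to be specified later. For a given large $n$ set
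\[
\ell:=\lceil n/Q\rceil,\qquad\rho:=\Big(\frac{64\kappa}{(1-\beta)t_n}\Big)^{1/2}.
\]
As $n\to+\infty$, we have $\rho\to+\infty$, $\rho t_\ell\to0$ and $t_n/t_\ell\to1/Q$. Hence, for $n$ large, \eqref{lyap} holds with this $\rho$ at all indices $k\in(\ell,n]$. For these indices, $\tilde x^k=\rho^{-1}\Delta\bar x^k$ and \eqref{av2} give
\[
8\kappa\|\tilde x^k\|^2\le\frac{32\kappa}{\rho^2t_k}\bar G_k+Kt_k^4\le\frac{1-\beta}{2}\bar G_k+Kt_k^4 .
\]
Therefore $\Delta V_k+2\omega V_k\le K\rho t_k^2$ for $\ell<k\le n$. By \eqref{gron},
\[
V_n\le(t_n/t_\ell)^{2\alpha'}V_\ell+K_Qt_n^{3/2},
\]
where $K_Q$ denotes constants that may depend on $Q$, but not on $n$.

Let $\Lambda_j:=\max_{m<k\le j}t_k^{-2\alpha}E_k$. This quantity does not depend on $\rho$. By \eqref{equiv} and \eqref{weights}, $V_\ell\le4t_\ell^{2\alpha}\Lambda_\ell$. By \eqref{equiv} and \eqref{last}, $E_n\le4V_n/(1-\beta)$. Since $2\alpha\le3/2$, we conclude that
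\[
t_n^{-2\alpha}E_n\le\frac{16}{1-\beta}(t_n/t_\ell)^{2(\alpha'-\alpha)}\Lambda_\ell+K_Q .
\]
Fix $Q$ with $16\,Q^{-2(\alpha'-\alpha)}<(1-\beta)/2$. Then $t_n^{-2\alpha}E_n\le\frac12\Lambda_{n-1}+K_Q$ for all large $n$, so $(\Lambda_n)$ is bounded. Thus $\|x^n\|^2\le E_n=\mathcal O(t_n^{2\alpha})$.
\end{proof}

When $A$ and $B$ are subdifferentials, a second Lyapunov function controls the fluctuation, and $\rho$ can be kept constant. The operator $C$ need not be a gradient.

\begin{theorem}\label{th-var}
In the setting of Theorem \ref{th-mon}, assume that $A=\partial f$ and $B=\partial g$ for proper, convex and lower semicontinuous functions $f$ and $g$. Then
\[
\|x^n-x^*\|=\mathcal O(n^{-\alpha})\qquad\mbox{for every }\alpha\in(0,1]\mbox{ with }\alpha<\kappa/\gamma .
\]
In particular, the order is $\mathcal O(1/n)$ if $\gamma<\kappa$.
\end{theorem}

\begin{proof}
By Theorem \ref{th-mon}, $x^k\to0$. Choose $\beta\in(0,1)$ and $\alpha',\omega',\omega$ with $\gamma\alpha<\gamma\alpha'<\omega'<\omega<\beta\kappa$, and fix $m$ as in Lemma \ref{lem-lyap}. Put $c_0:=16\mu^2+2\kappa+4\kappa^2$ and fix $\rho\ge\rho_0$ such that
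\begin{equation}\label{rho}
c_0/\rho\le2(1-\beta)(\omega-\omega').
\end{equation}
In this proof the constants may depend on $\rho$, and all inequalities are meant for sufficiently large $n$.

Our normalization allows us to assume that $\min f=f(0)=0$ and $\min g=g(0)=0$. Let $\Phi_k:=f(x^k)+g(w^k)$. The subgradient inequalities and $\la Cx^k,x^k\ra\ge0$ show that $0\le\Phi_k\le D_k$. By convexity, $f(\bar x^n)+g(\bar w^n)\le\bar\Phi_n$. We test the subgradients in \eqref{itA} and \eqref{itB} at $\bar x^n$ and $\bar w^n$. Since $w^n-\bar w^n=L\tilde x^n-r^n+\bar r^n$, this gives
\begin{equation}\label{sub}
\rho^{-1}\Delta\bar\Phi_n=\Phi_n-\bar\Phi_n\le-\la u^n+Cx^{n-1},\tilde x^n\ra-\la y^n,r^n\ra+\la y^n,\bar r^n\ra .
\end{equation}
We have $u^n=\Delta\tilde x^n+\rho\tilde x^n$. By \eqref{chain}, Young's inequality, \eqref{e1} and $\rho t_n\le1/16$,
\begin{align*}
2\la u^n,\tilde x^n\ra&=\Delta\|\tilde x^n\|^2+t_n\|u^n-\rho\tilde x^n\|^2+2\rho\|\tilde x^n\|^2\\
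&\ge\Delta\|\tilde x^n\|^2+\tfrac78t_n\|u^n\|^2+(2-8\rho t_n)\rho\|\tilde x^n\|^2\\
&\ge\Delta\|\tilde x^n\|^2+t_n\|u^n\|^2-\tfrac14G_n+\tfrac32\rho\|\tilde x^n\|^2 .
\end{align*}
Let $H_n:=\|\tilde x^n\|^2+Z_n+2\rho^{-1}\bar\Phi_n$. Inserting the last estimate and \eqref{e2} into \eqref{sub}, we get
\[
\Delta H_n+\tfrac32\rho\|\tilde x^n\|^2+\tfrac34G_n\le2\mu\|x^{n-1}\|\|\tilde x^n\|+2\|y^n\|\|\bar r^n\| .
\]
By \eqref{last}, $\|x^{n-1}\|^2\le4\bar E_{n-1}\le8\bar E_n$. Hence
\[
2\mu\|x^{n-1}\|\|\tilde x^n\|\le\tfrac12\rho\|\tilde x^n\|^2+16\mu^2\rho^{-1}\bar E_n .
\]
By \eqref{e5}, and by \eqref{r2} with $\Theta=G_n$,
\[
2\|y^n\|\|\bar r^n\|\le\tfrac14G_n+\tfrac{1-\beta}{2}\bar G_n+Kt_n^2,\qquad2\kappa Z_n\le\tfrac12G_n+Kt_n^2 .
\]
Altogether,
\begin{equation}\label{H}
\Delta H_n+\rho\|\tilde x^n\|^2+2\kappa Z_n\le16\mu^2\rho^{-1}\bar E_n+\tfrac{1-\beta}{2}\bar G_n+Kt_n^2 .
\end{equation}
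Averaging \eqref{e3} with $\eps=1/2$ and using $\Phi_k\le D_k$, we also have
\begin{equation}\label{Eav}
\Delta\bar E_n+2\bar\Phi_n+\tfrac12\bar G_n\le\bar E_n+Kt_n^2 .
\end{equation}
We multiply \eqref{Eav} by $2\kappa/\rho$ and add it to \eqref{H}. Since $\rho\ge10\kappa$, the sequence $H_n':=H_n+2\kappa\rho^{-1}\bar E_n$ satisfies
\[
\Delta H_n'+2\kappa H_n'+8\kappa\|\tilde x^n\|^2\le c_0\rho^{-1}\bar E_n+\tfrac{1-\beta}{2}\bar G_n+Kt_n^2 .
\]
When this is added to \eqref{lyap}, the terms containing $\tilde x^n$ and $\bar G_n$ cancel. By \eqref{rho} and \eqref{equiv}, $F_n:=V_n+H_n'$ satisfies
\[
\Delta F_n+2\omega'F_n\le Kt_n^2 .
\]
We apply \eqref{gron} with $\omega'$ in place of $\omega$ and a fixed large $\ell$. Since $t_k^3\le Kt_k^{1+2\alpha}$ and $\alpha<\alpha'$, it gives $F_n=\mathcal O(t_n^{2\alpha})$. The claim follows from \eqref{equiv} and \eqref{last}.
\end{proof}

\begin{remark}\label{rem-obj}
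Suppose in addition that $C=\nabla h$ and $\gamma<\kappa$. For $\alpha=1$ the proof gives $\bar E_n+\bar\Phi_n=\mathcal O(n^{-2})$. Since $\Delta\bar E_n\ge-\rho\bar E_n$, relation \eqref{Eav} yields $\bar G_n=\mathcal O(n^{-2})$, and then \eqref{r1} yields $\|\bar r^n\|=\mathcal O(n^{-2})$. Let $\hat x^n$ and $\hat w^n$ be the averages of the original iterates with weights $\pi_{nk}/(1-P_n)$, for $m$ and $\rho$ as in the proof. Up to a constant, our normalization changes $f(x)+g(w)+h(x)$ only by $\la v,Lx-w\ra$. Hence
\[
\|L\hat x^n-\hat w^n\|=\mathcal O(n^{-2}),\qquad\big|f(\hat x^n)+g(\hat w^n)+h(\hat x^n)-F(x^*)\big|=\mathcal O(n^{-2}),
\]
where $F$ is the objective of \eqref{opt}.
\end{remark}

\section{Sharpness of the convergence rates}\label{sec3}

We now show that the exponent $3/4$ is exact, both for the accelerated Chambolle--Pock algorithm and for the accelerated classical ADMM. In the example, the primal iterate is a Gaussian bump of size about $k^{-3/4}$ located at a position of order $\sqrt k$. One component of the dual iterate is a bump of constant size which travels with it. The motion of the dual bump keeps $w^k$ off the domain of $A$, just far enough to hide most of the strong monotonicity of the sum.

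\begin{theorem}\label{th-low}
Let $\kappa,\gamma>0$, $\lambda=1$, $\mu=0$, $C=0$ and $L=\id$. Choose the metrics as in Remark \ref{rem-cases}(ii), with any $\varpi\ge1$, or as in Remark \ref{rem-cases}(iii). For every sufficiently small $\tau_1>0$ there exist a separable Hilbert space $\HH=\GG$, maximally monotone operators $A$ and $B$, a starting point and a constant $c>0$ such that:
\begin{itemize}
\item[(i)] $A$ is the normal cone of a closed subspace, and $\dom B-\dom A=\HH$;
\item[(ii)] $A+B$ is $\kappa$-strongly monotone, and its zero is $x^*=0$;
\item[(iii)] the iterates of Algorithm \ref{alg} satisfy $\|x-x^*\|\ge cn^{-3/4}$ for all $n\ge1$ and all $x\in\conv\{x^0,\dots,x^n\}$.
\end{itemize}
\end{theorem}

\begin{proof}
Multiplying $A$, $B$, $u^k$, $y^k$ by a positive number and dividing $t_k$ by the same number preserves \eqref{itA} and \eqref{itB}. So we may assume that $\gamma=1$ and, after increasing $\kappa$, that $\kappa\ge1$. Define $t_0$ by $t_1=t_0/\sqrt{1+2t_0}$. Then
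\[
t_{k-1}/t_k=t_k+\sqrt{1+t_k^2}=\exp(\operatorname{arsinh}t_k)\qquad\forall k\ge1,
\]
and $W^k=\varpi_k\id$, where $\varpi_k=\varpi$ or $\varpi_k=t_{k-1}/t_k$.

We use a parameter $\eps\in(0,1)$. First $\eps$ and then $t_0\in(0,1)$ will be chosen small. In this proof, $K$ and the constants implied by $\mathcal O$ and $\asymp$ depend at most on $\varpi$, while $K_\eps$ may also depend on $\eps$.

\medskip\noindent\emph{Step 1: scales.} Let $T_{-1}=-t_0$ and $T_k=T_{k-1}+t_k$ for $k\ge0$. Put
\[
\varrho_k:=e^{-3T_k/4},\qquad\vartheta_k:=e^{T_k/2},\qquad h_k:=\vartheta_k-\vartheta_{k-1}.
\]
Since $0\le t_j-\operatorname{arsinh}t_j\le t_j^2\le t_{j-1}-t_j$, we have $0\le T_k-\log(t_0/t_k)\le t_0$. Thus $t_k\asymp t_0e^{-T_k}$, and
\begin{equation}\label{scales}
t_k\vartheta_k^2\asymp t_0,\qquad h_k\asymp t_k\vartheta_k\asymp t_0/\vartheta_k,\qquad c_k:=\varpi_kt_kh_k/t_0^2\asymp\varrho_k^2 .
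\end{equation}
In each of the sequences $(t_k)$, $(\varrho_k)$, $(\vartheta_k)$, $(h_k)$ and $(c_k)$, the ratio of consecutive terms is $1+\mathcal O(t_k)$.

For $1\le j<k\le\infty$ let $\ell_{jk}:=\min\{1,\vartheta_k-\vartheta_j\}$, with $\ell_{j\infty}:=1$. Vector sequences are assigned the value $0$ at the index $\infty$. We say that $(v_k)_{k\ge1}$ is \emph{dominated} by a nonincreasing sequence $(b_k)$ if $\|v_k\|\le b_k$ and $\|v_{k+1}-v_k\|\le b_kh_{k+1}$ for all $k\geq1$. In this case the triangle inequality gives
\begin{equation}\label{domin}
\|v_k-v_j\|\le2b_j\ell_{jk}\qquad(1\le j<k\le\infty).
\end{equation}

\medskip\noindent\emph{Step 2: the trajectory.} For $\varphi\in L^2=L^2(\R)$ we write $\varphi_\vartheta:=\varphi(\cdot-\vartheta)$. Let
\[
\phi(\zeta):=(2/\pi)^{1/4}e^{-\zeta^2},\qquad\psi(\zeta):=\int_\zeta^\infty\big(\phi(z)-\eps^2\phi(\eps^2z)\big)\,dz .
\]
Then $\la\phi_\vartheta,\phi_{\vartheta'}\ra=e^{-(\vartheta-\vartheta')^2/2}$ and $\|\phi'\|=1$. The integrand defining $\psi$ has integral zero over $\R$, so $\psi$ is a Schwartz function. It satisfies $\|\psi'+\phi\|=\eps$.

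Let $X:=\R\times L^2$, $\HH:=X\times L^2$ and $A:=\NC_{X\times\{0\}}$. In $X$ we consider
\[
\mathbf x(T):=e^{-3T/4}\big(\eps,\phi_{e^{T/2}}\big),\qquad x_k:=\mathbf x(T_k),\qquad u_k:=(x_k-x_{k-1})/t_k .
\]
For $k\ge0$ we prescribe
\begin{equation}\label{traj}
x^k:=(x_k,0),\qquad u^k:=(u_k,0),\qquad y^k:=(-u_k,\psi_{\vartheta_k}).
\end{equation}
Then \eqref{itA} holds. The point $w^k$ defined in \eqref{itB} is $w^k=(w_k,-t_0^2c_kg_k)$, where
\[
w_k:=x_k+(\varpi_k-1)t_k(u_k-u_{k-1}),\qquad g_k:=\frac{\psi_{\vartheta_k}-\psi_{\vartheta_{k-1}}}{h_k}=-\int_0^1(\psi')_{\vartheta_k-zh_k}\,dz .
\]
We must construct $B$ so that $y^k\in Bw^k$ for all $k\ge1$. It will be a sum of two operators.

\medskip\noindent\emph{Step 3: the operator which transports the primal bump.} Let $1\le j<k\le\infty$. For finite $k$ put $d:=\vartheta_k-\vartheta_j$. The distance from $\phi_{\vartheta_j}$ to the line $\R\phi_{\vartheta_k}$ is $(1-e^{-d^2})^{1/2}$. Together with $\|x_j\|\ge\varrho_j$, which covers $k=\infty$, this gives
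\begin{equation}\label{sep}
\|x_k-x_j\|\ge\tfrac12\varrho_j\ell_{jk}.
\end{equation}
For finite $k$, a direct computation shows that
\[
\la\mathbf x'(T_k)-\mathbf x'(T_j),x_k-x_j\ra=-\tfrac34\|x_k-x_j\|^2+\tfrac12\varrho_j\varrho_kd^2e^{-d^2/2}.
\]
Moreover, $\|x_k-x_j\|^2\ge2\varrho_j\varrho_k(1-e^{-d^2/2})\ge\varrho_j\varrho_kd^2e^{-d^2/2}$. Hence
\begin{equation}\label{contr}
\la\mathbf x'(T_k)-\mathbf x'(T_j),x_k-x_j\ra\le-\tfrac14\|x_k-x_j\|^2 .
\end{equation}
This remains true for $k=\infty$, because $\la\mathbf x'(T_j),x_j\ra=-\frac34\|x_j\|^2$.

Next we estimate the discretization errors. We have $\|\mathbf x^{(i)}(T)\|\le Ke^{-3T/4}e^{iT/2}$ for $T\ge-1$ and $0\le i\le3$. By Taylor's formula,
\[
u_k-\mathbf x'(T_k)=-t_k\int_0^1(1-z)\,\mathbf x''(T_k-zt_k)\,dz .
\]
This vector has norm $\mathcal O(t_k\vartheta_k^2\varrho_k)$, and its consecutive differences have norm $\mathcal O(t_k^2\vartheta_k^3\varrho_k)$. Likewise, $\|u_k\|\le K\vartheta_k\varrho_k$ and $\|u_k-u_{k-1}\|\le K\vartheta_k\varrho_kh_k$. The latter implies $\|w_k-x_k\|\le Kt_0\vartheta_k^{-1}\varrho_kh_k$. By \eqref{scales}, the sequences
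\[
\big(u_k-\mathbf x'(T_k)\big),\qquad(u_k),\qquad(w_k-x_k)
\]
are therefore dominated by $(Kt_0\varrho_k)$, $(K\vartheta_k\varrho_k)$ and $(Kt_0\vartheta_k^{-1}\varrho_k)$, respectively. From \eqref{domin}, \eqref{sep} and \eqref{contr} we obtain
\begin{equation}\label{wx}
\|w_k-w_j\|=(1+\mathcal O(t_0))\|x_k-x_j\|,\qquad\la u_k-u_j,w_k-w_j\ra\le\big(-\tfrac14+Kt_0\big)\|x_k-x_j\|^2 .
\end{equation}
For small $t_0$ it follows that the set
\[
\big\{\big(w_k,-u_k-\tfrac18w_k\big):k\ge1\big\}\cup\{(0,0)\}
\]
is monotone. Let $B_1:X\rightrightarrows X$ be a maximally monotone extension of it.

\medskip\noindent\emph{Step 4: the operator which carries the strong monotonicity.} For $p\in X\setminus\{0\}$ let $\hat p=(\hat p_1,\hat p_2):=p/\|p\|$, and let $\hat0:=0$. We denote by $|\hat p_2|\in L^2$ the pointwise absolute value of $\hat p_2$. By \eqref{scales}, there is $\Lambda>0$, depending only on $\kappa$ and $\varpi$, with $\Lambda c_k\ge2\kappa\varrho_k^2$ for all $k\geq1$. Consider the following subsets of $\HH\times\HH$:
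\begin{align*}
\Gamma_1&:=\big\{\big((w_k,-t_0^2c_kg_k),\,(\tfrac18w_k,\psi_{\vartheta_k})\big):k\ge1\big\},\\
\Gamma_2&:=\big\{\big((p,0),\,(\kappa p,\Lambda t_0^{-2}|\hat p_2|)\big):p\in X\big\},\\
\Gamma_3&:=\big\{\big((0,e),\,(0,e)\big):e\in L^2,\ \|e\|\ge R_0\big\}.
\end{align*}
We claim that their union is monotone for suitable $\eps$, $t_0$ and $R_0$. Clearly $\Gamma_2$ and $\Gamma_3$ are monotone.

The sequence $(\psi_{\vartheta_k})$ is dominated by a constant $K_\eps$. Since $\|g_k-g_{k-1}\|\le K_\eps h_k$ and $t_k\le Kh_k$, the sequence $(c_kg_k)$ is dominated by $(K_\eps\varrho_k^2)$. Hence the monotonicity product of two elements of $\Gamma_1$, with indices $j<k$, is at least
\[
\tfrac18\|w_k-w_j\|^2-K_\eps t_0^2\varrho_j^2\ell_{jk}^2 .
\]
By \eqref{sep} and \eqref{wx}, this is nonnegative for small $t_0$.

The product of an element of $\Gamma_1$ and an element of $\Gamma_2$ equals $J_1+J_2$, where
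\[
J_1=\la w_k-p,\tfrac18w_k-\kappa p\ra,\qquad J_2=c_k\la g_k,\Lambda|\hat p_2|-t_0^2\psi_{\vartheta_k}\ra .
\]
Let $\sigma:=\la|\hat p_2|,\phi_{\vartheta_k}\ra\in[0,1]$. Then $|\la\hat p,w_k\ra|\le\varrho_k(\sigma+\eps+Kt_0)$. Minimizing over $\|p\|$, and using $\kappa+\frac18\le2\kappa$ and $\sigma^2\le\sigma$, we get for small $t_0$
\[
J_1\ge\tfrac18\|w_k\|^2-\kappa\la\hat p,w_k\ra^2\ge\varrho_k^2\Big(\tfrac1{10}-2\kappa\sigma-2\kappa(\eps+Kt_0)^2\Big).
\]
Since $\|g_k-\phi_{\vartheta_k}\|\le\eps+h_k$, we also have
\[
J_2\ge\Lambda c_k(\sigma-\eps-h_k)-K_\eps t_0^2c_k\ge\varrho_k^2\Big(2\kappa\sigma-K\Lambda(\eps+t_0)-K_\eps t_0^2\Big).
\]
The terms containing $\sigma$ cancel. Choosing first $\eps$ and then $t_0$ small, we obtain $J_1+J_2\ge0$ for all $k$ and $p$.

Finally, the product of an element of $\Gamma_3$ and an element of $\Gamma_1\cup\Gamma_2$ is at least $\la e-e',e-e''\ra$, where $e'$ and $e''$ range over a bounded subset of $L^2$. It is nonnegative if $R_0$ is large. This proves the claim.

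Let $B_2$ be a maximally monotone extension of $\Gamma_1\cup\Gamma_2\cup\Gamma_3$. Because of $\Gamma_2$ and $\Gamma_3$, we have $\conv(\dom B_2)=\HH$, and hence $\dom B_2=\HH$. If $(q,e)\in B_2(p,0)$, then comparison with $\Gamma_2$ gives $\la q-\kappa p',p-p'\ra\ge0$ for all $p'\in X$. Therefore $q=\kappa p$.

\medskip\noindent\emph{Step 5: conclusion.} Define
\[
B(p,e):=(B_1p\times\{0\})+B_2(p,e).
\]
This operator is maximally monotone, since $B_2$ has full domain. Its domain is $\dom B_1\times L^2$, which proves (i). The operator $A+B$ is empty outside $X\times\{0\}$, and
\[
(A+B)(p,0)=(\kappa p+B_1p)\times L^2 .
\]
Since $0\in B_10$, this proves (ii). By construction $y^k\in Bw^k$ for all $k\ge1$, so \eqref{traj} is the sequence generated by the algorithm from $(x^0,u^0,y^0)$. For $k\le n$, the real coordinate of $x^k$ is $\eps\varrho_k\ge\eps\varrho_n$, and $\varrho_n\asymp(t_n/t_0)^{3/4}$. As $nt_n\to1$, statement (iii) follows.
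\end{proof}

\begin{remark}\label{rem-swap}
Theorem \ref{th-low} shows that it is not enough in Theorem \ref{th-var} for $A$ alone to be a subdifferential. The same is true of $B$. Take $\varpi=1$ in the construction, so that $w_k=x_k$, and exchange the two operators. Define
\[
\check x^0=x^0,\quad\check u^0=u^0,\qquad\check x^k=w^k,\quad\check u^k=\Delta\check x^k\quad(k\ge1),\qquad\check y^k=-y^k-\check u^k\quad(k\ge0).
\]
Then \eqref{itA} holds for the exchanged operators. So does \eqref{itB}, because $\check y^k\in\{0\}\times L^2$ and $\check w^k=w^k+t_k(y^k-y^{k-1})\in X\times\{0\}$. The real coordinate of $\check x^k$ is again $\eps\varrho_k$.
\end{remark}

\begin{remark}\label{rem-sharp}
We finish with the other restrictions in Theorems \ref{th-mon} and \ref{th-var}. In the examples below, $\lambda=1$, $\mu=0$, $C=0$, $\HH=\GG=\ell^2$, $L=\diag(2^{-j})_{j\ge1}$ and $W^k=\id$.

(i) \emph{The exponent cannot exceed $\kappa/\gamma$.} For $A=\kappa\id$ and $B=0$ we have $x^k=x^{k-1}/(1+\kappa t_k)$. Hence $\|x^n\|=n^{-\kappa/\gamma+o(1)}$ whenever $x^0\ne0$.

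(ii) \emph{The exponent in Theorem \ref{th-var} cannot exceed $1$.} Let $\kappa\ge\gamma$, $A=\kappa\id$, $B=\NC_{\{0\}}$, $x^0=u^0=0$ and $y^0=(c/j)_{j\ge1}$. By \cite[Theorem 19]{bc}, $(y^k)$ is bounded. By linearity, $\|y^k\|\le1$ for all $k$ if $c>0$ is small. The same iterates are then generated for $B=\partial\|\cdot\|$, for which (I) and (II) hold.

Suppose that $\|x^n\|=\mathcal O(n^{-\alpha})$ for some $\alpha\in(1,2)$. As $w^k=0$, we have $y^k-y^{k-1}=L(t_k^{-1}x^{k-1}+u^{k-1})$. So the $j$-th coordinate of $y^k$ equals $c/j+\mathcal O(2^{-j(\alpha-1)})$ for $k\le2^{j+1}$. Summing the relations $t_kLy^k=x^{k-1}-x^k-\kappa t_kx^k$ over $2^j<k\le2^{j+1}$, we get $2^{-j}/j=\mathcal O(2^{-j\alpha})$, a contradiction.

(iii) \emph{Without assumption (I) there is no rate.} Let $A=0$ and $B=\NC_{\{0\}}$. Then $\dom S=\{0\}$ and $0\in S0$, so (II) holds for every $\kappa$. For $u^0=y^0=0$ we have $x^n=q_n(L^*L)x^0$, where $q_n$ is a polynomial with $q_n(0)=1$. Thus $\|q_n(L^*L)\|\ge1$. By the Uniform Boundedness Principle, for every positive sequence $\eps_n\to0$ there is $x^0$ with $\sup_n\|x^n\|/\eps_n=+\infty$.

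(iv) Our upper bounds do not cover the endpoint $\alpha=\kappa/\gamma$. In particular, for $\gamma=\kappa$, Theorem \ref{th-mon} gives the sharp exponent $3/4$, while Theorem \ref{th-var} gives every exponent smaller than $1$. The example in Theorem \ref{th-low} is infinite dimensional, and we do not know whether the exponent $3/4$ can be improved in a fixed finite dimension.
\end{remark}

\end{document}
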